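\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE \bf Closed-Loop Stationarity in Nonconvex Predictive Control from One SQP Step per Sample with Poor Hessian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time predictive controllers often perform a single Sequential Quadratic Programming (SQP) step per sample, with a cheap Hessian approximation. For nonlinear plants, their optimality is understood near a regular minimizer. This paper gives a guarantee that needs no convexity, no second-order condition and no proximity to a solution. The controller uses the interpolated SQP step of Nguyen, Lazar and Butler with a small constant coefficient. We assume uniform controllability, bounded derivatives, a terminal equality constraint, a nearly feasible initial plan and no inequality constraints. We prove that the mean square KKT residuals of the nominal closed loop, added up over any finite set of horizons, are bounded in the long run by one constant. Most horizons of order $N$ therefore give a mean square residual $O(1/N)$. This order is sharp, and the guarantee can fail if every problem is instead solved to global optimality. For periodic, coercive, nondegenerate problems, the closed loop approaches a periodic KKT point exponentially in $N$. For almost every terminal trajectory and a small enough coefficient, that point is a strict local minimizer.
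\end{abstract}

\section{INTRODUCTION}
Sequential Quadratic Programming (SQP) is the basis of many implementations of Nonlinear Model Predictive Control (NMPC). Two shortcuts make it fast enough for this purpose. The Hessian of the Lagrangian is replaced by a cheap positive definite matrix, and only one step is taken before the horizon is shifted. The result is known as the real-time iteration~\cite{DBS}. Such a controller never solves an optimization problem, so it is natural to ask in what sense it optimizes the plant.

The available answers for nonlinear plants are mostly local. The stability results of~\cite{DFABS,LNK,ZTD} assume that the solver contracts near a regular minimizer and is started there. Na and Anitescu~\cite{NA} obtain an error that is exponentially small in the horizon with one Newton step per shift. They use exact Hessians, a second-order sufficient condition and guesses near the optimal trajectory. The arguments of suboptimal and economic MPC~\cite{SMR,AAR} are not local, but they give stability or a comparison with a known feasible trajectory. The analysis of~\cite{WSJS} allows nonconvex problems, but requires an approximate stationary point at each sample.

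Nguyen, Lazar and Butler~\cite{NLB} deal with poor Hessian approximations by interpolating between the SQP direction and a feasible direction. Their step damps the optimization and keeps the full Newton correction of the constraints. They leave global convergence and the application to NMPC for future work. For a single fixed problem, global convergence of related methods has since been established~\cite{STMM,GF}. Those results do not cover a problem that changes after every step.

This paper shows that one interpolated step per sample makes the \emph{closed-loop trajectory} approximately satisfy the Karush--Kuhn--Tucker (KKT) conditions of the control problem over the whole time of operation. We consider uniformly controllable plants, data with bounded derivatives, a terminal equality constraint and no inequality constraints. The initial plan must be nearly feasible, but may be arbitrarily far from optimal. The costs may be nonconvex and may vary arbitrarily in time. Without disturbances, the mean square residual is $O(1/N)$ for most horizons of order $N$ (Theorem~\ref{thm:main}). For periodic, coercive, nondegenerate problems, the error is exponentially small in $N$ (Theorem~\ref{thm:per}). To our knowledge, these are the first stationarity guarantees for a real-time iteration on nonlinear plants that are not local.

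The closest idea is that of Li, Qu and Li~\cite{LQL} and Li, Chen and Li~\cite{LCL}, who trade prediction length for offline iterations. For strongly convex costs and linear dynamics, they order gradient updates of finite range so that the online method reproduces an offline method exactly. No such identity holds for the real-time iteration. Its step couples all stages, so fixing the first input perturbs the entire plan, and negative curvature can amplify that perturbation. We show that, with a small interpolation coefficient, the horizon moves forward faster than these perturbations can follow. The closed loops for \emph{all} horizons then stay close to one auxiliary descent process.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:sqp} describes the interpolated step. Section~\ref{sec:main} defines the controller and proves its optimality and convergence properties. Section~\ref{sec:ex} gives examples, including the sharpness of the bound, and Section~\ref{sec:con} concludes.

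\section{NOTATION}\label{sec:not}
The Euclidean norm and the induced operator norms are written $|\cdot|$. Gradients are column vectors, and $Df$ is the Jacobian of $f$. A window $[a,b)$ is the set of integers $a\le t<b$. For a block vector $v=(v_a,v_{a+1},\ldots)$, the norms $\|v\|_1$, $\|v\|_2$ and $\|v\|_\infty$ are those of the sequence $(|v_t|)$. We also use
\[
\|v\|_\eta^2:=\sum\nolimits_{t\ge a}e^{2\eta(t-a)}|v_t|^2 ,
\]
with $\eta$ from Proposition~\ref{pro:loc}. Note that this weight \emph{increases} towards the future.

The letter $C$ denotes positive constants that depend only on the numbers $L$ and $N_0$ in the assumptions below. Its value may change from line to line. The number $\eps\in(0,1)$ also depends only on $L$ and $N_0$. It is decreased finitely many times in the proofs, and the constants $C$ do not depend on it.

\section{THE INTERPOLATED SQP METHOD}\label{sec:sqp}
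This section applies the step of~\cite{NLB} to optimal control. Consider the model $x_{t+1}=f_t(z_t)$ with stage costs $\ell_t(z_t)$, where $z_t=(x_t,u_t)$ collects the state and the input. Let $E$ be the matrix with $Ez_t=x_t$.

We fix a trajectory $\bar z$ of the model, called the \emph{fallback}, with $\bar\ell:=\sup_t\ell_t(\bar z_t)<\infty$. It need not be good in any sense. A typical choice is an arbitrary steady state. A \emph{plan} on $[a,b)$ is any vector $z=(z_a,\ldots,z_{b-1})$.

\begin{problem}[NLP]\label{prb:nlp}
Given an initial state $\xi$, minimize $\Phi(z):=\sum_{t=a}^{b-1}\ell_t(z_t)$ subject to $F=0$, where
\begin{align*}
F_a&:=\xi-x_a,\\
F_t&:=f_{t-1}(z_{t-1})-x_t,\quad a<t<b,\\
F_b&:=f_{b-1}(z_{b-1})-\bar x_b .
\end{align*}
\end{problem}

Let $g:=\nabla\Phi$, and let $J$ be the Jacobian of $F$ with respect to $z$. For multipliers $\lambda=(\lambda_a,\ldots,\lambda_b)$, block $t$ of $g+J^T\lambda$ is $r_t(z_t,\lambda_t,\lambda_{t+1})$, where
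\[
r_t(z,\lambda,\lambda'):=\nabla\ell_t(z)+Df_t(z)^T\lambda'-E^T\lambda .
\]
The equations $r_t=0$ are the adjoint equation and the stationarity condition for the input.

The following three assumptions hold throughout, with some $L\ge1$ and some integer $N_0\ge1$.

\begin{assumption}\label{as:smooth}
The functions $f_t$ and $\ell_t$ are twice continuously differentiable, their first and second derivatives are bounded by $L$, and $\ell_t\ge0$.
\end{assumption}

\begin{assumption}\label{as:ctrl}
For every plan on a window of length $N_0$ and every $\lambda$, we have $\|\lambda\|_2\le L\|J^T\lambda\|_2$.
\end{assumption}

\begin{assumption}\label{as:B}
The Hessian approximation $B$ is block diagonal. Its blocks $B_t(z_t)$ are symmetric and continuously differentiable, have derivatives bounded by $L$, and satisfy $L^{-1}I\preceq B_t\preceq LI$.
\end{assumption}

Assumption~\ref{as:ctrl} is uniform controllability of the linearized model in $N_0$ steps. Assumption~\ref{as:B} imposes no relation between $B$ and the true Hessian, and allows $B=I$. All windows on which a step is taken have length at least $N_0$.

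The interpolated step is $\Delta:=\alpha p+q$, where
\begin{align}
Bp+J^T\lambda&=-g, & Jp&=0,\label{eq:p}\\
q+J^T\nu&=0, & Jq&=-F.\label{eq:q}
\end{align}
Thus $p$ is the tangential SQP direction and $q$ is the Moore--Penrose correction of the constraints. This is the update obtained in~\cite{NLB} from $\alpha\Delta^{SQP}+(1-\alpha)\Delta^f$, where $\Delta^f$ is a feasible direction. We do not use the convergence theorem of that paper.

We will need the classical decay of inverses of banded matrices~\cite{DMS}, whose role in dynamic optimization is developed in~\cite{NA,SAZ}.

\begin{proposition}\label{pro:loc}
There is $\eta\in(0,1]$, depending only on $L$ and $N_0$, such that for $G\in\{B,I\}$ the system
\[
Gv+J^T\omega=h,\qquad Jv=h'
\]
has a unique solution, and
\begin{equation}\label{eq:loc}
|v_t|+|\omega_t|\le C\sum\nolimits_s e^{-2\eta|s-t|}\,(|h_s|+|h'_s|).
\end{equation}
Absent blocks are read as zero. In particular, the solution operator is bounded by $C$ in each of the four norms of Section~\ref{sec:not}.
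\end{proposition}

\begin{proof}
Square the inequality in Assumption~\ref{as:ctrl} and sum it over all subwindows of length $N_0$. This gives $JJ^T\succeq(L^2N_0)^{-1}I$. Hence the block tridiagonal matrix $A:=JG^{-1}J^T$ has its spectrum in an interval $[1/c,c]$, where $c>1$ depends only on $L$ and $N_0$. In the series
\[
A^{-1}=c^{-1}\sum\nolimits_{j\ge0}(I-A/c)^j ,
\]
term $j$ has block bandwidth $j$ and norm at most $(1-c^{-2})^j$. So the blocks of $A^{-1}$ decay exponentially. Now~\eqref{eq:loc} follows from $\omega=A^{-1}(JG^{-1}h-h')$ and $v=G^{-1}(h-J^T\omega)$. The last claim follows from Young's convolution inequality.
\end{proof}

As a result,
\begin{equation}\label{eq:bounds}
\|p\|_\infty+\|\lambda\|_\infty\le C,\qquad \|q\|+\|\nu\|\le C\|F\|,
\end{equation}
where the second bound holds in all four norms.

Let $z^+:=z+\Delta$, and let $F^+$ be its constraint residual. Since $J\Delta=-F$, we have $F_a^+=0$ and
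\begin{equation}\label{eq:Fplus}
F^+_{t+1}=f_t(z_t+\Delta_t)-f_t(z_t)-Df_t(z_t)\Delta_t .
\end{equation}
In particular, $|F^+_{t+1}|\le\frac L2|\Delta_t|^2$.

We call a pair $(\xi,z)$ \emph{admissible} if $\|F\|_\infty\le\eps$. From now on the interpolation coefficient is a constant with
\[
0<\alpha\le\eps .
\]
The $\ell_1$ merit function~\cite{Han} in the next statement is used only in the analysis.

\begin{proposition}\label{pro:desc}
There is $\rho\le C$ such that, with $\Psi:=\Phi+\rho\|F\|_1$, every step from an admissible pair satisfies
\begin{align}
\|F^+\|_\infty&\le C(\alpha+\|F\|_\infty)^2\le\eps/2,\label{eq:tube}\\
\Psi^+&\le\Psi-\frac{\alpha}{2L}\|p\|_2^2-\|F\|_1 .\label{eq:desc}
\end{align}
\end{proposition}

\begin{proof}
For small $\eps$, \eqref{eq:tube} follows from~\eqref{eq:bounds} and~\eqref{eq:Fplus}. By~\eqref{eq:p} we have $g^Tp=-p^TBp$. By~\eqref{eq:bounds} we have $|g^Tq|\le L\|q\|_1\le C_0\|F\|_1$ with $C_0\le C$. Take $\rho:=C_0+2$. Taylor's formula and~\eqref{eq:Fplus} give
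\[
\Psi^+-\Psi\le-\frac\alpha L\|p\|_2^2-2\|F\|_1+\frac L2(1+\rho)\|\Delta\|_2^2 .
\]
Since $\|\Delta\|_2^2\le2\alpha^2\|p\|_2^2+C\eps\|F\|_1$, this implies~\eqref{eq:desc} for small $\eps$.
\end{proof}

\section{PROPOSED REAL-TIME METHOD}\label{sec:main}
This section combines the interpolated step with the usual shift of the horizon~\cite{DFABS}. Fix $N\ge N_0$. At time $k\ge0$ the controller holds a pair $s_k=(\xi,z)$, which consists of the measured state and a plan on $[k,k+N)$. It proceeds as follows.
\begin{enumerate}
\item Take one step, $z^+=z+\alpha p+q$.
\item Apply the input $u_k^+$.
\item Delete stage $k$ from $z^+$ and append $\bar z_{k+N}$.
\end{enumerate}
There is no line search, and the data are needed only $N$ stages ahead.

Since $x_k^+=\xi$, the state and input of the closed loop are $\hat z_k:=z_k^+$. The next measured state is $f_k(\hat z_k)+w_k$, where $w_k$ is a disturbance. Let $S_k$ be the map $s_k\mapsto s_{k+1}$ for $w_k=0$.

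The constraint residual of $s_{k+1}$ is
\begin{equation}\label{eq:shift}
(F^+_{k+1}+w_k,\;F^+_{k+2},\ldots,F^+_{k+N},\;0).
\end{equation}
We always assume that $s_0$ is admissible and that $|w_k|\le\eps/2$. Then every $s_k$ is admissible by~\eqref{eq:tube}.

Let $\cA_k$ be the set of admissible pairs at time $k$. As in contraction analysis~\cite{LS}, we measure distances along paths. A variation $(\delta\xi,\delta z)$ induces a variation $\delta F$, and we assign to it the length
\begin{equation}\label{eq:metric}
\|\delta z\|_\eta+K\|\delta F\|_\eta ,
\end{equation}
where $1\le K\le C$ is chosen below. Let $d(s,s')$ be the infimum of the lengths of piecewise continuously differentiable paths from $s$ to $s'$ in $\cA_k$. It dominates $\|z-z'\|_\eta$ and $|\xi-\xi'|$.

The step alone need not be a contraction, because the problem is nonconvex. The step followed by the shift is one.

\begin{proposition}\label{pro:con}
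Every state $\xi$ has an admissible plan, and $d$ is finite on $\cA_k\times\cA_k$. With $\theta:=e^{-\eta/2}$, all $s,s'\in\cA_k$ satisfy
\[
d(S_ks,S_ks')\le\theta\,d(s,s'),\qquad|\hat z_k-\hat z_k'|\le2\,d(s,s').
\]
\end{proposition}

\begin{proof}
Consider the flow $\dot z=q$ with $\xi$ fixed. It satisfies $\dot F=-F$, so by~\eqref{eq:bounds} it exists for all positive times. It preserves $\cA_k$ and carries every compact set into $\cA_k$ in finite time. This gives admissible plans. To join $s$ and $s'$ in $\cA_k$, carry the segment between them into $\cA_k$ and attach the orbits of its two ends.

Next, differentiate~\eqref{eq:p} and~\eqref{eq:q} at an admissible pair:
\begin{align*}
B\,\delta p+J^T\delta\lambda&=-\delta g-\delta B\,p-\delta J^T\lambda,\\
J\,\delta p&=-\delta J\,p,\\
\delta q+J^T\delta\nu&=-\delta J^T\nu,\\
J\,\delta q&=-\delta F-\delta J\,q .
\end{align*}
The blocks of $\delta g$, $\delta B$ and $\delta J$ that belong to stage $t$ are bounded by $L|\delta z_t|$. Proposition~\ref{pro:loc} and~\eqref{eq:bounds} therefore give
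\[
\|\delta p\|_\eta\le C\|\delta z\|_\eta,\quad
\|\delta q\|_\eta\le K\|\delta F\|_\eta+C\eps\|\delta z\|_\eta ,
\]
and this defines $K$. Differentiating~\eqref{eq:Fplus} gives
\[
|\delta F^+_{t+1}|\le L|\Delta_t|\,(2|\delta z_t|+|\delta\Delta_t|),
\]
where $|\Delta_t|\le C\eps$. Since $\alpha\le\eps$, we obtain
\[
\|\delta z^+\|_\eta+K\|\delta F^+\|_\eta\le(1+C\eps)\big(\|\delta z\|_\eta+K\|\delta F\|_\eta\big).
\]
Choose $\eps$ so that $1+C\eps\le e^{\eta/2}<2$.

The shift deletes the first blocks and appends blocks with zero variation, see~\eqref{eq:shift}. Every other block moves one place towards the start of the window. The shift therefore multiplies~\eqref{eq:metric} by at most $e^{-\eta}$. Integration along paths proves both inequalities.
\end{proof}

Adding $w_k$ to the measured state changes only the first block of $F$, and moves the pair by at most $K|w_k|$. Hence the closed loop is incrementally input-to-state stable for the allowed disturbances, with rate and gain independent of $N$.

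We now compare different horizons. A \emph{longer run} is a sequence of pairs with plans $y^b$, $b\ge N$, that has the following properties:
\begin{itemize}
\item the window of $y^b$ ends at $b$ and contains $[b-N,b)$;
\item its constraint residual satisfies $\|F^b\|_\infty\le\eps/2$;
\item $y^{b+1}$ is obtained from $y^b$ by taking one step, appending $\bar z_b$, and possibly deleting the first stage.
\end{itemize}
The quantities in that step carry the superscript $b$, and
\[
m_t^b:=\alpha|p_t^b|+|q_t^b|,\qquad\mu_t^b:=|p_t^b|+|q_t^b| .
\]
Note that $|\Delta_t^b|\le m_t^b\le\mu_t^b$. Let $\sigma_k\in\cA_k$ consist of the state $Ey_k^{k+N}$ and the restriction of $y^{k+N}$ to $[k,k+N)$.

\begin{proposition}\label{pro:cmp}
For every longer run, the closed loop with horizon $N$ satisfies
\begin{multline}\label{eq:cmp}
|\hat z_k-y_k^{k+N}|\le C\theta^k d(s_0,\sigma_0)\\
+C\sum\nolimits_{j=0}^k\theta^{k-j}\big(m_j^{j+N}+|w_j|\big).
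\end{multline}
\end{proposition}

\begin{proof}
Let $b=k+N$ and $m=m_k^b\le C\eps$. The constraint residual of $\sigma_k$ is $(0,F^b_{k+1},\ldots,F^b_b)$. The restrictions of $(p^b,\lambda^b)$ and $(q^b,\nu^b)$ therefore satisfy~\eqref{eq:p} and~\eqref{eq:q} at $\sigma_k$, except in the first constraint row. The errors in that row have norms $|Ep_k^b|$ and $|Eq_k^b|$. By Proposition~\ref{pro:loc}, the step $\tilde\Delta$ taken at $\sigma_k$ satisfies
\begin{equation}\label{eq:defect}
\|\tilde\Delta-\Delta^b|_{[k,b)}\|_\eta\le Cm .
\end{equation}

Thus the plans of $S_k\sigma_k$ and $\sigma_{k+1}$ differ by at most $Cm$ in $\|\cdot\|_\eta$. The state of $S_k\sigma_k$ is $f_k(y_k^b+\tilde\Delta_k)$. By~\eqref{eq:Fplus}, the state of $\sigma_{k+1}$ is within $\frac L2m^2$ of $f_k(y_k^b+\Delta_k^b)$. So the states also differ by at most $Cm$.

Both pairs have constraint residual at most $\eps/2$. On the segment between them the residual is at most $\eps/2+Cm^2\le\eps$, for small $\eps$. This segment is therefore admissible, and $d(S_k\sigma_k,\sigma_{k+1})\le Cm$. Proposition~\ref{pro:con} now gives
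\[
d(s_{k+1},\sigma_{k+1})\le\theta\,d(s_k,\sigma_k)+C(m+|w_k|).
\]
The same proposition and~\eqref{eq:defect} give $|\hat z_k-y_k^b|\le2d(s_k,\sigma_k)+Cm$. Iterating the recursion proves~\eqref{eq:cmp}.
\end{proof}

We can now prove the optimality property. The KKT residual of a closed loop over $T$ samples is
\[
R_T(\hat z):=\min_{\lambda_0,\ldots,\lambda_T}\;\sum_{t=0}^{T-1}|r_t(\hat z_t,\lambda_t,\lambda_{t+1})|^2 .
\]
Without disturbances, $\hat z$ satisfies the dynamics exactly. In that case $R_T(\hat z)=0$ means that $\hat z$ is a KKT point of the whole $T$-stage problem with its own end states. Here $T$ may be arbitrarily larger than the horizon.

The \emph{growing run} starts from $\xi=\bar x_0$ and the plan $\bar z$ on $[0,N_0)$. It alternates one step with appending one stage of $\bar z$, and never deletes a stage. Its plan on $[0,N)$ is called the \emph{start-up plan} for horizon $N$.

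\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:B} hold and let $0<\alpha\le\eps$. For each $N\ge N_0$, let $\hat z^N$ be a closed loop with horizon $N$, an admissible initial pair and disturbances $|w_k^N|\le\eps/2$. Let $D_N<\infty$ be the distance $d$ from its initial pair to the pair formed by $\bar x_0$ and the start-up plan. Then, for all $N_1\ge N_0$ and $T\ge1$,
\begin{multline}\label{eq:main}
\sum_{N=N_0}^{N_1}R_T(\hat z^N)\le\frac{C\bar\ell\,(T+N_1)}{\alpha}\\
+C\sum_{N=N_0}^{N_1}\Big(D_N^2+\sum_{k<T}|w_k^N|^2\Big).
\end{multline}
In particular, without disturbances and for every $N_1$,
\begin{equation}\label{eq:sum}
\limsup_{T\to\infty}\;\sum_{N=N_0}^{N_1}\frac{R_T(\hat z^N)}{T}\le\frac{C\bar\ell}{\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
The growing run is a longer run for every $N$ at once. Appending a stage increases $\Psi$ by at most $\bar\ell$, and $\Psi\ge0$. Summing~\eqref{eq:desc} gives
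\[
\sum_{b=N_0}^{T+N_1}\Big(\frac\alpha{2L}\|p^b\|_2^2+\|F^b\|_1\Big)\le(T+N_1)\,\bar\ell .
\]
Since $\|q^b\|_2^2\le C\|F^b\|_1$, it follows that
\begin{equation}\label{eq:energy}
\sum_{b=N_0}^{T+N_1}\;\sum_{t=0}^{b-1}(\mu_t^b)^2\le\frac{C\bar\ell\,(T+N_1)}\alpha .
\end{equation}

For horizon $N$ we use the multipliers $\hat\lambda_t:=\lambda_t^{t+N}$. Fix $t$ and put $b=t+N$. Then $\hat\lambda_t=\lambda_t^b$ and $\hat\lambda_{t+1}=\lambda_{t+1}^{b+1}$ come from two different steps, which we have to compare.

The stages $[t,t+N_0)$ belong to both windows. Subtract the first equations of~\eqref{eq:p} for $b$ and $b+1$ on these stages. Since $y_s^{b+1}-y_s^b=\Delta_s^b$ and the multipliers are bounded, Assumption~\ref{as:ctrl} gives
\[
|\lambda_{t+1}^{b+1}-\lambda_{t+1}^b|\le C\sum_{s=t}^{t+N_0-1}(\mu_s^b+\mu_s^{b+1}).
\]
Moreover, $r_t(y_t^b,\lambda_t^b,\lambda_{t+1}^b)=-B_tp_t^b$. Hence
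\begin{equation}\label{eq:res}
|r_t(y_t^b,\lambda_t^b,\lambda_{t+1}^{b+1})|\le C\sum_{s=t}^{t+N_0-1}(\mu_s^b+\mu_s^{b+1}).
\end{equation}

Replacing $y_t^b$ by $\hat z_t^N$ changes the left-hand side by at most $C|\hat z_t^N-y_t^b|$. By~\eqref{eq:cmp} and Young's inequality,
\[
\sum_{t<T}|\hat z^N_t-y_t^{t+N}|^2\le CD_N^2+C\sum_{t<T}\big((\mu_t^{t+N})^2+|w_t^N|^2\big).
\]
Now square~\eqref{eq:res}, and sum all these bounds over $t<T$ and $N_0\le N\le N_1$. Each term $(\mu_s^b)^2$ occurs at most $2N_0+1$ times, and only with $b\le T+N_1$. Thus~\eqref{eq:energy} proves~\eqref{eq:main}. Dividing by $T$ gives~\eqref{eq:sum}.
\end{proof}

For example, draw the horizon uniformly from $\{N,\ldots,2N\}$ and start from $\bar x_0$ with the start-up plan. Without disturbances, the expected value of $R_T/T$ is then at most $C\bar\ell/(\alpha N)$ for every $T\ge N$. By Markov's inequality, a bound of this order holds for most of these horizons. Each stage is linearized about $N$ times before it is applied. The order $1/N$ is the best that $N$ gradient evaluations can guarantee even for a single smooth nonconvex function in high dimension~\cite{CDHS}.

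Next, we prove the convergence property. Suppose that $f_t$, $\ell_t$, $B_t$ and $\bar z_t$ are periodic in $t$ with period $M$. Time-invariant problems correspond to $M=1$.

\begin{problem}[Periodic NLP]\label{prb:per}
Minimize $\sum_{t=1}^M\ell_t(z_t)$ over the set $\cM$ of $M$-periodic trajectories of the model.
\end{problem}

Summing the squared inequality of Assumption~\ref{as:ctrl} over $M$ consecutive windows shows that the constraint Jacobian of this problem has full row rank, uniformly. So $\cM$ is a manifold, and multipliers are unique. A KKT point is \emph{nondegenerate} if the Jacobian of the KKT equations is nonsingular there. This is a generic property~\cite{SR}, and it allows saddle points and many local minimizers.

\begin{theorem}\label{thm:per}
Let Assumptions~\ref{as:smooth}--\ref{as:B} hold and let $0<\alpha\le\eps$. Suppose that the data are $M$-periodic, that $\ell_t(z)\to\infty$ as $|z|\to\infty$, and that there are no disturbances.
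\begin{enumerate}[(i)]
\item For each $N\ge N_0$, the closed loop converges exponentially in time to some $\zeta^N\in\cM$, which is the same for all admissible initial pairs. The cost of $\zeta^N$ is at most that of $\bar z$. Its distance to the KKT points of Problem~\ref{prb:per} tends to zero as $N\to\infty$.
\item If all KKT points of Problem~\ref{prb:per} are nondegenerate, there are a KKT point $z^*$ and constants $C',\beta>0$, which depend on the data and on $\alpha$, such that
\[
|\zeta^N-z^*|\le C'e^{-\beta N},\qquad N\ge N_0 .
\]
\item Under the condition of (ii), for almost every $\bar z\in\cM$ there is $\alpha_0>0$ such that $z^*$ is a strict local minimizer of Problem~\ref{prb:per} whenever $\alpha\le\alpha_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $C$ may also depend on $M$, and $C'$ may depend on all the data and on $\alpha$.

1. \textit{Periodic regimes.} By Proposition~\ref{pro:con}, $M$ consecutive samples define a contraction of $\cA_0$ into itself. Its iterates are Cauchy for $d$, and hence for the Euclidean distance. Their limit lies in the closed set $\cA_0$ and is a fixed point by continuity. It attracts all of $\cA_0$ exponentially. This gives a periodic regime of the controller, with closed loop $\zeta^N$.

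Sum~\eqref{eq:desc} over one period of this regime, and account for the deleted and appended stages:
\begin{equation}\label{eq:perenergy}
\sum_{b=1}^M\Big(\frac\alpha{2L}\|p^b\|_2^2+\|F^b\|_1\Big)\le\sum_{t=1}^M\big(\ell_t(\bar z_t)-\ell_t(\zeta_t^N)\big).
\end{equation}
This proves the cost bound, so the $\zeta^N$ lie in a compact set. The largest value $\varphi$ of $\|F^b\|_\infty$ in the regime satisfies $\varphi\le\eps$ and $\varphi\le C(\alpha+\varphi)^2$, with the constant of~\eqref{eq:tube}. For small $\eps$ this implies
\begin{equation}\label{eq:small}
\|q^b\|_\infty\le C\alpha^2,\qquad m_t^b\le C\alpha .
\end{equation}

2. \textit{Indexing by age.} Use the periodic regime of a horizon $\bar N$ as a longer run for all $N<\bar N$. Call $b-t$ the age of stage $t$, and put
\[
Y(n):=(y_t^{t+n})_{t=1}^M .
\]
Define $p(n)$, $q(n)$ and $\lambda(n)$ in the same way. Let
\[
m(n):=\alpha|p(n)|+|q(n)|,\qquad\mu(n):=|p(n)|+|q(n)| .
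\]
At each fixed age these quantities are bounded independently of $\bar N$. Let $\bar N\to\infty$ along a subsequence on which they all converge, and keep the same names for the limits. The limits satisfy $Y(1)=\bar z$ and
\begin{align}
Y(n+1)&=Y(n)+\alpha p(n)+q(n),\label{eq:Y}\\
|q(n)|&\le C\sum\nolimits_{j\ge1}e^{-2\eta|n-j|}\mu(j)^2,\label{eq:qn}\\
|\zeta^n-Y(n)|&\le Cm(n),\qquad n\ge N_0.\label{eq:zeta}
\end{align}
Here~\eqref{eq:qn} follows from~\eqref{eq:loc}, \eqref{eq:Fplus} and~\eqref{eq:shift}. Inequality~\eqref{eq:zeta} follows from~\eqref{eq:cmp} with $k\to\infty$. By~\eqref{eq:perenergy} we also have $\sum_n\mu(n)^2<\infty$.

Regard $(Y(n),\lambda(n))$ as a primal-dual point of Problem~\ref{prb:per}. By~\eqref{eq:res} and~\eqref{eq:zeta}, its stationarity and feasibility residuals are at most
\begin{equation}\label{eq:perres}
C\sum\nolimits_{|j-n|\le N_0}\mu(j),\qquad n>N_0 .
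\end{equation}
This tends to zero, and the points are bounded. So all their limit points are KKT pairs, which completes (i).

3. \textit{Exponential convergence.} Under nondegeneracy there are only finitely many such limit points. Since $Y(n+1)-Y(n)\to0$ and multipliers are unique, $(Y(n),\lambda(n))$ converges to one KKT pair $(z^*,\lambda^*)$. Let
\[
\kappa(n):=|Y(n)-z^*|+|\lambda(n)-\lambda^*| .
\]
By the inverse function theorem, $\kappa(n)$ is at most $C'$ times~\eqref{eq:perres} for large $n$. Define
\begin{align*}
h_t(z)&:=\ell_t(z)+\lambda_{t+1}^{*T}f_t(z)-\lambda_t^{*T}Ez,\\
\chi(n)&:=\sum\nolimits_{t=1}^M(\lambda_t(n)-\lambda_t^*)^TEp_t(n),\\
U(n)&:=\sum\nolimits_{t=1}^M\big(h_t(Y_t(n))-h_t(z_t^*)\big)-\alpha\chi(n-1).
\end{align*}
Since $\nabla h_t(z_t^*)=0$, we have
\begin{equation}\label{eq:U}
|U(n)|\le C\big(\kappa(n)^2+\kappa(n-1)\mu(n-1)\big).
\end{equation}

When stage $t$ has age $n\ge2$, stage $t+1$ has age $n-1$. Thus~\eqref{eq:p} reads
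\begin{align*}
\nabla h_t={}&-B_tp_t(n)+E^T(\lambda_t(n)-\lambda_t^*)\\
&-Df_t^T(\lambda_{t+1}(n-1)-\lambda_{t+1}^*),\\
Df_t\,p_t(n)={}&Ep_{t+1}(n-1),
\end{align*}
with all functions evaluated at $Y_t(n)$. It follows that
\[
\sum\nolimits_{t=1}^M\nabla h_t^Tp_t(n)\le-|p(n)|^2/L+\chi(n)-\chi(n-1).
\]
Expand $h_t$ along~\eqref{eq:Y}. The Hessian of $h_t$ is bounded in terms of $L$ and $N_0$ only, by~\eqref{eq:bounds}. For small $\eps$ the term of order $\alpha^2|p(n)|^2$ is therefore absorbed, and
\begin{multline}\label{eq:diss}
\frac\alpha{2L}|p(n)|^2\le U(n)-U(n+1)\\
+C\big(\kappa(n)|q(n)|+|q(n)|^2\big).
\end{multline}

Let $0<\beta\le\eta/2$, let $n_1\ge1$, and put
\[
W(n):=e^{2\beta\min(n,n_1)},\qquad\Sigma:=\sum\nolimits_nW(n)\mu(n)^2<\infty .
\]
The constants below do not depend on $\beta$ or $n_1$. The bound on $\kappa$ gives $\sum W\kappa^2\le C'(1+\Sigma)$. By~\eqref{eq:qn} and $\mu(n)\to0$, for every $\delta\in(0,1)$ there is $C_\delta$ such that
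\[
\sum W|q|^2\le C\sum W\mu^4\le\delta^2\Sigma+C_\delta .
\]
Summation by parts and~\eqref{eq:U} give
\[
\sum\nolimits_{n\ge2}W(n)\big(U(n)-U(n+1)\big)\le C'(1+\beta\Sigma).
\]
Multiply~\eqref{eq:diss} by $W(n)$, sum, and use the Cauchy--Schwarz inequality on the term $\kappa|q|$. After enlarging $C_\delta$, this yields
\[
\Sigma\le C'(\beta+\delta)\Sigma+C_\delta .
\]
Choose $\beta$ and $\delta$ with $C'(\beta+\delta)\le1/2$, and let $n_1\to\infty$. Then $\mu(n)\le C'e^{-\beta n}$. The bound on $\kappa$ and~\eqref{eq:zeta} prove (ii).

4. \textit{Selection of a minimizer.} For an $M$-periodic sequence $z$, let $v(z)$ be the primal part of the periodic solution of~\eqref{eq:p}. The field $v$ is bounded, Lipschitz and continuously differentiable. On $\cM$ it is the negative gradient of the periodic cost in the metric $B$.

The sublevel sets of this cost are compact and its critical points are nondegenerate. So each orbit of $v$ in $\cM$ converges to a KKT point. By the stable manifold theorem, the orbit of almost every $\bar z$ converges to a strict local minimizer $z^\circ$. Fix such a $\bar z$.

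By~\eqref{eq:small}, $|Y(j)-Y(n)|\le C\alpha|j-n|$, also before the limit $\bar N\to\infty$. Hence the periodic solution at $Y(n)$ satisfies~\eqref{eq:p} at the plan $y^b$ up to errors $C\alpha(1+|j-n|)$ in the rows of age $j$. In the first and last constraint rows the error is at most $C$. Applying~\eqref{eq:loc} and letting $\bar N\to\infty$ gives
\[
|p(n)-v(Y(n))|\le C(\alpha+e^{-2\eta n}).
\]
Thus~\eqref{eq:Y} is Euler's method for $v$, with error at most $C(\alpha^2+\alpha e^{-2\eta n})$ in step $n$. By Gronwall's inequality, for each fixed $\tau$, the point $Y(n+j)$ is within $O(\alpha)$ of the orbit of $Y(n)$ at time $\alpha j$. This holds uniformly in $n$ and in $\alpha j\le\tau+1$. Moreover, for $n\ge N_0$ the point $Y(n)$ is within $C\alpha$ of $\cM$, by~\eqref{eq:small} and~\eqref{eq:zeta}.

Choose $\varrho>0$ so that the points of $\cM$ within $2\varrho$ of $z^\circ$ are uniformly attracted to $z^\circ$. Choose $\tau$ so that their orbits, and the orbit of $\bar z$, are within $\varrho/2$ of $z^\circ$ from time $\tau$ on. For small $\alpha$, induction shows that $|Y(1+i\lceil\tau/\alpha\rceil)-z^\circ|\le\varrho$ for all $i\ge1$. The only KKT point in that ball is $z^\circ$. Hence $z^*=z^\circ$.
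\end{proof}

If the global minimizer of Problem~\ref{prb:per} is its only KKT point with cost at most that of $\bar z$, it must be the point $z^*$ in (ii). The controller then attains the optimal periodic cost up to an error that is exponentially small in $N$.

\begin{remark}
Positive definite quadratic costs have unbounded gradients, but Theorem~\ref{thm:per} still describes their periodic regimes. Take a ball that contains the unit neighbourhoods of the sets $\{\ell_t\le M\bar\ell\}$. Outside it, modify the costs so that they have bounded derivatives, remain coercive and exceed $M\bar\ell$. By~\eqref{eq:perenergy}, each $\zeta_t^n$ lies in the corresponding sublevel set. By~\eqref{eq:cmp} and~\eqref{eq:small}, every stage of a periodic regime is within $O(\alpha)$ of a stage of some $\zeta^n$ or of $\bar z$. For small $\alpha$ the regimes of all horizons therefore avoid the modification, and they are locally attracting regimes of the unmodified controller.
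\end{remark}

\section{EXAMPLES}\label{sec:ex}
This section gives three analytical examples. They concern the assumptions, the sharpness of Theorem~\ref{thm:main}, and the comparison with fully converged NMPC.

\subsection{A pendulum}
Consider a pendulum with angle $\phi$, velocity $\omega$ and sampling time $h>0$:
\[
\phi^+=\phi+h\omega,\qquad\omega^+=\omega+h(u-\sin\phi).
\]
For an arbitrary reference sequence $\phi_t^{\rm ref}$, let
\[
\ell_t=1-\cos(\phi-\phi_t^{\rm ref})+\sqrt{1+\omega^2}+\sqrt{1+u^2}.
\]
Take $B=I$, and let the fallback be the pendulum hanging at rest. The two-step controllability matrix has the constant columns $(0,h)$ and $(h^2,h)$, so all assumptions hold with $N_0=2$. One coefficient $\alpha$ thus gives Theorem~\ref{thm:main} for all references and all horizons, including references that repeatedly ask for a swing-up.

\subsection{Sharpness of the bound}
Let $x^+=u$ be scalar, $B=I$ and $\bar z=0$, so that $N_0=1$. Fix a smooth $\psi\ge0$ with bounded derivatives and $\psi(s)=2-s$ on $[0,1]$. Given $N_1\ge1/\alpha$, put
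\[
\ell(x,u):=\psi(\gamma u),\qquad\gamma:=(\alpha N_1)^{-1/2}.
\]
The constants $L$ and $\bar\ell$ do not depend on $\alpha$ or $N_1$.

Start from the zero state and the zero plan, with $N\le N_1$. While $\gamma u\in[0,1]$, each step increases every input except the last by $\alpha\gamma/2$. An input is increased fewer than $N$ times, so $\gamma u$ stays in $[0,1/2]$. Along the closed loop we therefore have $r_t=(-\lambda_t,\lambda_{t+1}-\gamma)$, which gives $R_T=(T-1)\gamma^2/2$. Hence
\[
\lim_{T\to\infty}\frac{R_T(\hat z^N)}T=\frac1{2\alpha N_1}\quad\text{for every }N\le N_1 .
\]
The left-hand side of~\eqref{eq:sum} equals $1/(2\alpha)$, so that bound is attained up to a constant.

\subsection{Fully converged NMPC has no such guarantee}
We adapt the waiting phenomenon described by M\"uller and Gr\"une~\cite{MG}. Again let $x^+=u$, and let the fallback be the steady state $3$. Put
\[
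\cP:=\{(\tfrac18,0),\,(0,1),\,(1,2),\,(2,1),\,(1,3)\}.
\]
Let $\ell$ be smooth and coercive, with bounded derivatives. We require that it equals the squared distance to $\cP$ where this distance is at most $1/4$, and that it is at least $1/16$ elsewhere.

Let $N\ge3$ be odd, and solve Problem~\ref{prb:nlp} to global optimality from $\xi=0$. The state sequence $0,0,1,2,1,\ldots,1,3$ has cost $1/64$. So every stage of an optimal plan is within $1/8$ of $\cP$. Rounding its states to integers gives a walk from $0$ to $3$ along the edges
\[
0\to0,\quad0\to1,\quad1\to2,\quad2\to1,\quad1\to3 .
\]
A walk of odd length must begin with $0\to0$. The first stage then costs $1/64+u_0^2$, which forces $u_0=0$.

The closed loop thus stays at zero forever. There $r_t=(-\frac14-\lambda_t,\lambda_{t+1})$, and so
\[
\lim_{T\to\infty}R_T/T=1/32\quad\text{for every odd }N\ge3 .
\]
These residuals are not summable over $N$, whereas the one-step controller satisfies~\eqref{eq:sum} on the same problem. The comparison concerns stationarity and does not rank the costs of the two controllers.

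\section{CONCLUSIONS}\label{sec:con}
With one interpolated SQP step per sample, the prediction horizon plays the role of an iteration count. Under uniform controllability and bounded derivatives, this gives a sharp bound on the KKT residual of the closed loop for nonconvex problems. The Hessian approximation need not be accurate, and the nearly feasible initial plan need not be close to a solution. For periodic, coercive, nondegenerate problems, the error decays exponentially in the horizon.

The results establish stationarity and, in the periodic case, generic local optimality. They do not establish global optimality in general. For arbitrary time-varying data, individual horizons may be exceptional. Hard inequality constraints, and costs with unbounded gradients outside the periodic case, are not covered.

\end{document}
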